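# Social Influence Spectrum from One Inequality: A Short Proof of the LISA Guarantee

Claude

*Autonomous unpublished manuscript*

The Influence Spectrum (InfSpec) problem asks for an influential seed set of every size in a range $[k_{lower},k_{upper}]$. The main theorem of Nguyen, Ghosh, Mayo and Dinh states that, with probability at least $1-\delta$, their algorithm LISA is $(1-1/e-\epsilon)$-approximate for all these sizes at once.

In this paper, we give a short proof of that theorem under the Linear Threshold and Independent Cascade models, with the algorithm and its constants unchanged. A poor seed set can be returned only if it passes two linear tests, one imposed by greedy selection and one by the stopping rule. We add the two tests and apply Markov's inequality to the exponential of the sum. The resulting bound depends on neither the optimum nor the number of samples, so one union bound finishes the proof. No martingale theory or quoted concentration inequality is needed.

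CCS Concepts: •**Mathematics of computing** → **Probabilistic algorithms**

Additional Key Words and Phrases: Influence Spectrum, Reverse Influence Sampling, Stopping Rules

## 1. INTRODUCTION

In Influence Maximization (InfMax), one chooses $k$ nodes of a network so that the cascade they start is as large as possible in expectation. Kempe et al. [Kempe et al. 2003] obtained a $(1-1/e-\epsilon)$-approximation under the Linear Threshold (LT) and Independent Cascade (IC) models. Reverse Influence Sampling (RIS) [Borgs et al. 2014] reaches the same ratio much faster, by solving a coverage problem on random hyperedges.

The difficulty in analyzing RIS is that the number of hyperedges needed depends on the unknown optimum. With many budgets, there are many unknown optima. Nguyen et al. [Nguyen et al. 2017] introduced this multi-budget problem and the algorithm LISA. It doubles its sample until the smallest seed set covers a prescribed number of hyperedges, or until a cap is reached. Their main result (Theorem 4.4) is that this one rule serves every budget.

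The usual proof of such a result has two parts. One shows that a large sample estimates influences accurately. The other shows that the algorithm is unlikely to stop before its sample is large. We prove neither statement. Instead, we bound directly the probability that a fixed poor set is eligible to be returned. Our contributions are the following.

— We prove one elementary inequality (Lemma 3.2) that takes the place of both parts.

— We deduce the LISA guarantee with its original parameters (Theorem 4.2). The only external fact used is the standard live-edge description of the diffusion model.

— For completeness, we also derive LISA's expected time and space bounds (Theorem 4.3). The approximation proof does not depend on them.

**Related works.** The sampling identity in Lemma 3.1 is from [Borgs et al. 2014], and the greedy bound in Lemma 4.1 is from [Nemhauser et al. 1978]. We include their short proofs. Sampling until a count reaches a threshold is the stopping rule of [Dagum et al. 2000]. Guarantees for several prefixes of one node order are also given by SKIM [Cohen et al. 2014] and PRIMA [Banerjee et al. 2019]. Recent algorithms remove the factor $k$ from the running time of InfMax [Seddighin 2026; Zhang 2026]. Our concern is the proof, and we claim no faster algorithm.

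Two older ideas underlie Lemma 3.2. Comparing each poor solution directly with an optimal one is how [Kleywegt et al. 2002] analyze sample average approximation at a fixed sample size. Bounding a joint event through one exponential moment, so that the sample size drops out, is familiar from [Freedman 1975], which builds on the method of [Chernoff 1952]. What we add is an exponent that combines the greedy comparison with both of LISA's stopping conditions. We have not seen this in earlier analyses of RIS.

Section 2 fixes the model and reviews earlier proofs. Section 3 proves the inequality, Section 4 applies it to LISA, and Section 5 concludes.

## 2. MODEL AND PROBLEM DEFINITION

We work with the LT model first. Subsection 4.3 covers IC.

### 2.1. Problem Definition

Let $\mathcal G=(V,E,w)$ be a directed graph with $n$ nodes, $m$ edges and nonnegative weights satisfying $\sum_u w(u,v)\le 1$ for every $v$.

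**Linear Threshold model.** The nodes draw independent uniform thresholds from $[0,1]$. Initially the seed set $S$ is active. Any other node becomes active, permanently, once the total weight from its active in-neighbors reaches its threshold. The *influence* $\mathbb I(S)$ is the expected final number of active nodes. In particular, $|S|\le\mathbb I(S)\le n$.

Form a random *live-edge graph* by letting each node $v$ independently keep at most one incoming edge, choosing $(u,v)$ with probability $w(u,v)$. Then $\mathbb I(S)$ is the expected number of nodes reachable from $S$ in this graph [Kempe et al. 2003].

*Definition 2.1 (InfSpec).* Given integers $1\le k_{lower}\le k_{upper}\le n$, find for each integer $k\in[k_{lower},k_{upper}]$ a set of $k$ nodes attaining $OPT^{(k)}=\max_{|S|=k}\mathbb I(S)$.

If $k_{lower}=n$, the only feasible set is $V$ and LISA's parameters are undefined. We therefore take $k_{lower}<n$.

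### 2.2. Earlier Routes to the Guarantee

— The original proof [Nguyen et al. 2017, Lemmas 4.1–4.3] starts from two quoted tail bounds. It derives an estimation error for each iteration and converts this into an approximation ratio involving the unknown optimum. It then solves a quadratic inequality to control that ratio at termination.¹

— TIM and IMM [Tang et al. 2014; Tang et al. 2015] combine a fixed-sample guarantee with a separately analyzed lower bound on the optimum. PRIMA extends IMM to several budgets. Joining the two parts takes care, because the final sample size is random [Chen 2018].

— The recent treatments keep this division. The short argument in [Seddighin 2026, Section 4] has an accuracy lemma and a sample-size lemma, and gives success probability $1/3$ for one budget. In [Zhang 2026], Theorem 3.7 treats a fixed sample size, and Section 4 analyzes the phase that selects it.

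The proof below has no accuracy lemma, no estimate of the optimum, and no probabilistic lower bound on the sample size.

¹ We follow the numbering of the authors' manuscript. Its Eqs. (36)–(37) pass from $x^2+ax-\sqrt{1+a}\ge0$ to $x\ge1$, where $a=e\epsilon/(2e-1)$. The left side is strictly positive at $x=1$, so this step fails as written. Our proof shows that the theorem holds with the stated constants nonetheless.

## 3. DIRECT COMPARISON OF TWO SEED SETS

Table I: Table of Notations

| Notation | Description |
|---|---|
| $\alpha$ | $1-1/e$, which is less than $2/3$ |
| $\mu(S)$ | $\mathbb I(S)/n$ |
| $S^{(k)*}$ | A fixed optimal seed set of size $k$ |
| $\mathcal E_1,\mathcal E_2,\dots$ | An infinite stream of independent random hyperedges |
| $\deg_N(S)$ | The number of $j\le N$ with $\mathcal E_j\cap S\neq\emptyset$ |

A *random hyperedge* is the set of nodes that can reach a uniformly random root in an independently drawn live-edge graph.

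**LEMMA 3.1.** *A random hyperedge meets a fixed set $S$ with probability $\mu(S)$.*

PROOF. It meets $S$ exactly when the root is reachable from $S$. Given the live-edge graph, this has probability equal to the fraction of nodes reachable from $S$. Take expectations. □

The next lemma says that a poor set is unlikely to compete with a good one when either its own degree or the good set's expected degree is large.

**LEMMA 3.2 (COMPARISON).** *Let $0<\epsilon<1$. Fix sets $S,O\subseteq V$, put $q=\mu(O)$, and suppose that $\mu(S)\le(\alpha-\epsilon)q$. For every fixed integer $N\ge 1$ and every $t>0$,*

$$\Pr\big[\deg_N(S)\ge\alpha\deg_N(O)\ \text{ and }\ \deg_N(S)+2Nq\ge t\big]\le e^{-\epsilon^2t/6}.\tag{1}$$

PROOF. Put $\gamma=\epsilon^2/6$ and $b=\alpha(\epsilon-\gamma)$, so that $0<b<\alpha\epsilon$. Combine the two conditions into

$$\begin{aligned}W&=(\epsilon-\gamma)\big(\deg_N(S)-\alpha\deg_N(O)\big)+\gamma\big(\deg_N(S)+2Nq\big)\\&=\epsilon\deg_N(S)-b\deg_N(O)+2\gamma qN.\end{aligned}$$

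The event in (1) implies $W\ge\gamma t$. By Markov's inequality, it suffices to show that $\mathbb E[e^W]\le1$.

Let $X$ and $Y$ indicate that one random hyperedge meets $S$ and $O$, respectively. They may be dependent. Dropping a nonpositive cross term gives

$$e^{\epsilon X-bY}=\big(1+(e^\epsilon-1)X\big)\big(1+(e^{-b}-1)Y\big)\le1+(e^\epsilon-1)X+(e^{-b}-1)Y.\tag{2}$$

By Lemma 3.1, $\mathbb E[X]\le(\alpha-\epsilon)q$ and $\mathbb E[Y]=q$. Since $\alpha<2/3$,

$$\begin{aligned}(\alpha-\epsilon)(e^\epsilon-1)&=\alpha\epsilon-\sum_{j\ge2}\frac{j-\alpha}{j!}\,\epsilon^j\le\alpha\epsilon-\frac23\epsilon^2,\\ e^{-b}-1&\le-b+\frac{b^2}2\le-\alpha\epsilon+\Big(\frac\alpha6+\frac{\alpha^2}2\Big)\epsilon^2\le-\alpha\epsilon+\frac13\epsilon^2.\end{aligned}$$

The right sides add up to $-2\gamma$. Hence (2) gives $\mathbb E[e^{\epsilon X-bY}]\le1-2\gamma q\le e^{-2\gamma q}$. Multiplying over the $N$ independent hyperedges yields $\mathbb E[e^W]\le1$. □

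## 4. ANALYSIS OF THE LISA APPROXIMATION ALGORITHM

For $\epsilon,\delta\in(0,1)$, the parameters of [Nguyen et al. 2017] are

$$h=\log_2\frac n{k_{lower}},\qquad \mathcal M=\sum_{k=k_{lower}}^{k_{upper}}\Big(\binom nk+1\Big),$$

$$\Upsilon=16(e-2)\Big(1-\frac1{2e}\Big)^2\frac1{\epsilon^2}\ln\frac{2h\mathcal M}\delta,\qquad\Lambda=\Big(1+\frac{e\epsilon}{2(2e-1)}\Big)\Upsilon.$$

The logarithm exceeds $\ln2$, because $\mathcal M>n$ and $h>1/n$. The numerical factor in $\Upsilon$ is $7.65\ldots$, and the approximation proof needs only

$$\Lambda\ge\Upsilon\ge\frac6{\epsilon^2}\ln\frac{2h\mathcal M}\delta.\tag{3}$$

> **ALGORITHM 1: LISA** [Nguyen et al. 2017]
>
> For $i=1,2,\dots$:
>
> 1. Extend the sample to the first $N_i=\lceil\Upsilon2^i\rceil$ hyperedges of the stream.
> 2. Starting from $\emptyset$, select $k_{upper}$ distinct nodes, each time taking one that increases $\deg_{N_i}$ the most. Break ties arbitrarily. Let $\hat S^{(k)}$ consist of the first $k$ selected nodes.
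> 3. If $\deg_{N_i}(\hat S^{(k_{lower})})\ge\Lambda$ or $i+1\ge h$, stop and return the prefixes $\hat S^{(k)}$ for $k\in[k_{lower},k_{upper}]$.

The cap reads $i+1\ge h$ because the original pseudocode increments its counter before testing it. The original analysis uses the later cap $i\ge h$. Our proofs apply verbatim to both, and in both there are at most $\lceil h\rceil$ iterations.

### 4.1. Approximation Guarantees

**Roadmap.** Greedy selection supplies the first condition in (1), and the stopping rule supplies the second. We then sum (1) over poor sets and iterations.

**LEMMA 4.1.** *In an iteration with $N$ hyperedges, $\deg_N(\hat S^{(k)})\ge\alpha\deg_N(O)$ for every $1\le k\le k_{upper}$ and every set $O$ of size $k$.*

PROOF. Let $g_j=\deg_N(O)-\deg_N(\hat S^{(j)})$. At least $g_j$ hyperedges meet $O$ and miss $\hat S^{(j)}$, so some node of $O$ has marginal gain at least $g_j/k$. Thus $g_{j+1}\le(1-1/k)g_j$, and $g_k\le(1-1/k)^kg_0\le\deg_N(O)/e$. □

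**THEOREM 4.2 (APPROXIMATION GUARANTEE).** *For every LT network, all $\epsilon,\delta\in(0,1)$ and every budget range as in Subsection 2.1, the output of LISA satisfies*

$$\Pr\big[\mathbb I(\hat S^{(k)})\ge(1-1/e-\epsilon)\,OPT^{(k)}\ \text{ for all }k\in[k_{lower},k_{upper}]\big]\ge1-\delta.$$

PROOF. Call a set $S$ *poor* if its size $k$ lies in the budget range and $\mathbb I(S)<(\alpha-\epsilon)OPT^{(k)}$. There are at most $\mathcal M$ poor sets. If $h<1/2$ there are none, since then $\mathbb I(S)\ge k>n/\sqrt2>\alpha n$. So assume $h\ge1/2$, which gives $\lceil h\rceil\le2h$.

Suppose that LISA stops in iteration $i$ and returns a poor set $S$ of size $k$. Put $O=S^{(k)*}$ and $q=\mu(O)\ge k_{lower}/n$. If the degree test stopped the loop, then $\deg_{N_i}(S)\ge\Lambda\ge\Upsilon$, because $S\supseteq\hat S^{(k_{lower})}$. If the cap stopped it, then $2N_iq\ge\Upsilon2^hq\ge\Upsilon$. In either case, together with Lemma 4.1,

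$$\deg_{N_i}(S)\ge\alpha\deg_{N_i}(O)\quad\text{and}\quad\deg_{N_i}(S)+2N_iq\ge\Upsilon.\tag{4}$$

Thus failure implies that (4) holds for some poor $S$ and some $i\le\lceil h\rceil$. For a fixed pair $(S,i)$, the event (4) concerns only the first $N_i$ terms of the stream, whether or not LISA reads them. Lemma 3.2 therefore applies to it. By the union bound and (3),

$$\Pr[\text{LISA returns a poor set}]\le2h\mathcal M\,e^{-\epsilon^2\Upsilon/6}\le\delta.\qquad\square$$

This completes the proof of the main theorem of [Nguyen et al. 2017].

### 4.2. Complexity Analysis

As in the original analysis, we compare LISA with the waiting time of the most influential node. We also account for the overshoot caused by doubling and for the repeated greedy calls. The output is represented as one ordered list.

**THEOREM 4.3.** *In the setting of Theorem 4.2, LISA takes expected time $O(\Upsilon(m+n))$ and expected additional space $O(\Upsilon n)$, where $\Upsilon=O\big(\epsilon^{-2}\ln(2h\mathcal M/\delta)\big)$.*

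PROOF. *Cost of one iteration.* Let $v^*$ maximize $\mu(\{v\})$, and call the maximum $p$. Put $C_j=\sum_{v\in\mathcal E_j}(1+d^-(v))$, where $d^-$ denotes in-degree. Lemma 3.1 gives

$$\mathbb E[C_j]\le p(m+n),\qquad\mathbb E|\mathcal E_j|\le pn.$$

A backward search generates $\mathcal E_j$ in time $O(C_j)$. Greedy selection takes time $O(n+\sum_{j\le N_i}|\mathcal E_j|)$: keep the nodes in buckets by marginal gain, and decrement the gains of a hyperedge's nodes when it is first covered. So iteration $i$ costs $O(n+\sum_{j\le N_i}C_j)$.

The terms $n$ total $O(\Upsilon n)$. Indeed, (3) gives $\Upsilon>1$ always, and $\Upsilon>6\ln n>2h$ when $h>1$. Hence $\lceil h\rceil\le\Upsilon$.

*Sum over iterations.* Let $L=\lceil\Lambda\rceil$. Let $\tau$ and $\tau'$ be the indices of the $L$th and $(L+1)$st hyperedges containing $v^*$, so that $\mathbb E[\tau']=(L+1)/p$. The first greedy node has maximum degree, so LISA stops as soon as $N_i\ge\tau$, if not before. Since $N_1\le2\tau$ and $N_{i+1}\le2N_i$, iteration $i$ runs only if $N_i\le2\tau$.

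Define $\tau_j$ like $\tau$, but without counting $\mathcal E_j$ as containing $v^*$. Then $\tau\le\tau_j\le\tau'$, and $\tau_j$ is independent of $\mathcal E_j$. Therefore

$$\mathbb E\big[C_j\mathbf 1\{\text{iteration }i\text{ runs}\}\big]\le\mathbb E[C_j]\Pr[N_i\le2\tau_j]\le p(m+n)\Pr[N_i\le2\tau'].$$

Since $\Upsilon2^i\le N_i\le2\Upsilon2^i$, the values $N_i\le2\tau'$ add up to at most $8\tau'$. Summing the last display over all $i$ and $j\le N_i$ thus gives at most

$$8p(m+n)\,\mathbb E[\tau']=8(L+1)(m+n)=O(\Upsilon(m+n)).$$

The same calculation with $|\mathcal E_j|$ in place of $C_j$ gives the space bound. □

### 4.3. Extension to the IC Model

In the IC model the weights are arbitrary numbers in $[0,1]$, and each edge $(u,v)$ is live independently with probability $w(u,v)$. Influence is again the expected number of nodes reachable from the seeds [Kempe et al. 2003].

**THEOREM 4.4.** *Theorems 4.2 and 4.3 hold under the IC model when hyperedges are drawn from IC live-edge graphs.*

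PROOF. The proofs use three facts about the model: Lemma 3.1, the bounds $|S|\le\mathbb I(S)\le n$, and the cost $O(C_j)$ of a backward search. The first two hold for every live-edge distribution. The third holds under IC because the search tests each incoming edge of a visited node once. □

## 5. CONCLUSION

LISA's guarantee follows from one exponential moment and one union bound. A poor set can be returned only if it competes with an optimal set on the sample and is compatible with the stopping rule. Bounding these two requirements together removes both the optimum and the sample size from the estimate. Additional budgets then only add sets to the union bound.
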